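\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\<{\langle}\def\>{\rangle}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Dual exponential families are steep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a measure on $\R^n$ which generates a natural exponential family, and let
$$\ell_\mu(s)=\log\int_{\R^n}e^{-\<s,x\>}\mu(dx).$$
Following Letac, another such measure $\mu^*$ is called a dual of $\mu$ if
$-\ell'_{\mu^*}(-\ell'_\mu(s))=s$. We prove in every dimension that when a dual exists, both
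measures are steep. This answers a question of Letac. In particular, the open domain of the Laplace
transform of either measure is the interior of the convex support of the other. We deduce that if $\mu$
and $\mu^*$ are both infinitely divisible, then $\mu$ is a linear image of a product of measures on
$\R$. We also describe all infinitely divisible self dual measures on $\R^n$ in terms of Gaussian laws
and completely monotone involutions of $(0,\infty)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A dual of the Poisson distribution has Laplace transform $e^{-m}m^m$, and the integral which defines it
converges exactly on $[0,\infty)$. A dual of the Bernoulli distribution has Laplace transform
$m^m(1-m)^{1-m}$, and the integral converges exactly on $[0,1]$. In both cases we recover the convex
support of the law we started from. Now take the lognormal law of $e^Z$, where $Z\sim N(0,1)$. Its
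support is $[0,\infty)$, but the means of its exponential family fill only $(0,\sqrt e)$: the family
is not steep. Can it have a dual? There is no closed formula to inspect, and all its moments are
finite. We shall see that it cannot, and that what was just observed for the Poisson and Bernoulli laws
holds for every dual pair in every dimension.

This duality was introduced by Letac \cite{LETAC}. A measure has a dual when the Legendre transform of
its cumulant function is again a cumulant function. The basic relation of the theory is
$\ell''_{\mu^*}=(V_{F(\mu)})^{-1}$, where $V_{F(\mu)}$ is the variance function. The reverse relation,
and the symmetry of duality, are given in \cite[Section 3.1]{LETAC} under the assumption that $\mu$ is
steep. Letac rules out a dual in two non steep cases: the stable laws with index in $(1,2)$, by a direct
computation, and a family of Vinogradov and Paris, by analytic continuation. In
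\cite[Section 8]{LETAC} he asks whether non steepness always rules out a dual. He also asks for a
characterization of self duality.

The closest later work known to us is that of Yahata \cite{YAHATA}, who decides the existence of a dual
for all the simple quadratic families of Casalis \cite{CASALIS}. For the negative multinomial--gamma
types on $\R^n$, the convolution power of order $\lambda>0$ has a dual if and only if
$\lambda\geq (n-1)/2$. One of these types goes back to Casalis and Letac \cite{CL}. (For $n=2,3$ this
corrects some nonexistence statements of \cite[Section 7.3]{LETAC}, which we do not use.) These results
concern explicit families. Our aim is to prove statements which require no formula for $\mu$.

Section \ref{sec:2} fixes the notation and shows that duality is a local property.

Section \ref{sec:3} contains the main result, Theorem \ref{th:steep}: a measure on $\R^n$ which has a
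dual is steep, and so is its dual. Analytic continuation alone does not give this, since the two
cumulant functions could be singular at corresponding boundary points. One has to show that two such
singularities cannot compensate each other. The difficulty is that the Legendre transform involves a
nonlinear substitution, which destroys the positivity of Taylor coefficients. We restore positivity by a
change of parameter built from the measure itself. A consequence is a sharp bound, independent of the
dimension, for the range of exponential moments of a standardized law with a dual, in terms of its skewness.

Section \ref{sec:4} proves that an infinitely divisible measure with an infinitely divisible dual is a
linear image of a product of measures on $\R$ (Theorem \ref{th:id}). It follows that for \emph{every}
infinitely divisible measure which is not such a product, the convolution powers of small order have no
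dual. Thus the gap found in \cite{CL,YAHATA} is a general phenomenon, although we do not compute its
length. We also determine the stable laws on $\R^n$ which have a dual.

Section \ref{sec:5} characterizes self duality among infinitely divisible measures on $\R^n$ (Theorem
\ref{th:self}), and constructs families of self dual measures on $\R$ with arbitrarily many parameters.

Section \ref{sec:6} says what remains open.

\section{Laplace transforms and dual pairs}\label{sec:2}

For a nonzero positive measure $\mu$ on $\R^n$ put
$$k_\mu(\theta)=\log\int_{\R^n}e^{\<\theta,x\>}\mu(dx)\in(-\infty,\infty],\qquad \ell_\mu(s)=k_\mu(-s).$$
Let $D(\mu)$ be the convex set where $k_\mu$ is finite, $\Theta(\mu)$ its interior, and
$S(\mu)=-\Theta(\mu)$. We write $\mu\in\M(\R^n)$ when $\Theta(\mu)\neq\emptyset$ and no affine
hyperplane carries $\mu$. In this case $k_\mu$ is convex and lower semicontinuous on $\R^n$, and real
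analytic on $\Theta(\mu)$. The family $F(\mu)$ consists of the probabilities
$e^{\<\theta,x\>-k_\mu(\theta)}\mu(dx)$, $\theta\in\Theta(\mu)$, which have mean $k'_\mu(\theta)$ and
positive definite covariance $k''_\mu(\theta)$. The map $k'_\mu$ is an analytic diffeomorphism of
$\Theta(\mu)$ onto the domain of the means $M_{F(\mu)}$, and the variance function is defined by
$V_{F(\mu)}(k'_\mu(\theta))=k''_\mu(\theta)$. The closed convex hull of the support of $\mu$ is denoted
by $C_\mu$. The convex conjugate
$$k_\mu^\vee(m)=\sup_{\theta\in\R^n}\big(\<\theta,m\>-k_\mu(\theta)\big)$$
is infinite outside $C_\mu$. On $M_{F(\mu)}$ it is analytic, and its gradient is the inverse of $k'_\mu$.

The following three conditions are equivalent, and $\mu$ is called steep when they hold (see
\cite[Theorem 9.2]{BN}, \cite[Proposition 3.3 and Theorem 3.6]{BROWN} and \cite[Theorem 26.1]{ROCK}):
\begin{itemize}
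\item[(S1)] $M_{F(\mu)}=\inte C_\mu$;
\item[(S2)] $k_\mu$ has no subgradient at any boundary point of $\Theta(\mu)$;
\item[(S3)] $\int|x|e^{\<\theta,x\>}\mu(dx)=\infty$ for every $\theta\in D(\mu)\setminus\Theta(\mu)$.
\end{itemize}
We shall often use that if $a$ is interior to a convex set and $b$ is in its closure, then the segment
$[a,b)$ lies in its interior.

A measure $\mu^*\in\M(\R^n)$ is a dual of $\mu\in\M(\R^n)$ if $M_{F(\mu)}\subset S(\mu^*)$ and
$-\ell'_{\mu^*}(-\ell'_\mu(s))=s$ on $S(\mu)$. In the proofs it is convenient to remove the minus signs.
Throughout, $\nu$ is the image of $\mu^*$ under $y\mapsto-y$, and
$$k=k_\mu,\qquad h=k_\nu=\ell_{\mu^*}.$$
Duality then reads
\begin{equation}\label{DUAL}
k'(\theta)\in\Theta(\nu)\quad\text{and}\quad h'(k'(\theta))=\theta
\end{equation}
for all $\theta\in\Theta(\mu)$. It implies that $h-k^\vee$ is constant on $M_{F(\mu)}$. Multiplying
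$\nu$ by a constant, we may and do assume in the proofs that $h=k^\vee$ there. Thus for $m=k'(\theta)$,
\begin{equation}\label{HESS}
k(\theta)+h(m)=\<\theta,m\>,\qquad h''(m)\,k''(\theta)=I.
\end{equation}

As noted in \cite[Sections 3.2 and 3.3]{LETAC}, duality is compatible with linear maps, translations and
exponential tilts. Take $\theta_0,m_0\in\R^n$, an invertible matrix $A$ and numbers $c,c'$ with
$c+c'=\<\theta_0,m_0\>$. Then
\begin{equation}\label{FRAME}
k_1(\xi)=k(\theta_0+A^{-1}\xi)-\<m_0,A^{-1}\xi\>-c,\qquad
h_1(\xi)=h(m_0+A^T\xi)-\<\theta_0,A^T\xi\>-c'
\end{equation}
are the cumulant functions of two measures of $\M(\R^n)$, and they again satisfy \eqref{DUAL} and
\eqref{HESS}. We call \eqref{FRAME} a \emph{change of frame}. It preserves steepness and infinite
divisibility. The choice
$$\theta_0\in\Theta(\mu),\qquad m_0=k'(\theta_0),\qquad A=k''(\theta_0)^{1/2},\qquad c=k(\theta_0)$$
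is called \emph{standardization at $\theta_0$}. After it, $k_1$ and $h_1$ are finite near $0$ and are
the cumulant functions of two centered random vectors $X$ and $Y$ with covariance $I$. Such a pair
$(X,Y)$ is called a \emph{standard dual pair}.

The next proposition is what analytic continuation gives. Its tool is the one used in
\cite[Section 3.6]{LETAC}, namely Landau's theorem: the Laplace transform of a positive measure on $\R$
cannot be continued analytically across a finite endpoint of its interval of convergence
\cite[Chapter II, Theorem 5b]{WIDDER}.

\begin{proposition}\label{prop:local}
Let $\mu,\nu\in\M(\R^n)$ satisfy \eqref{DUAL} on a nonempty open subset $U$ of $\Theta(\mu)$. Then $k'$
is a bijection of $\Theta(\mu)$ onto $\Theta(\nu)$, with inverse $h'$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
Write $M=M_{F(\mu)}$. Let $O$ be the open set of points of $M\cap\Theta(\nu)$ near which $h=k^\vee$.
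After multiplying $\nu$ by a constant, $O$ is not empty. Let $m_0\in M\cap\overline O$, and let
$B\subset M$ be an open ball centered at $m_0$. The set $B\cap\Theta(\nu)$ is convex and meets $O$, so
$h=k^\vee$ on it by analyticity.

Suppose that $m_0\notin\Theta(\nu)$, and choose $m_1\in\Theta(\nu)$. The one dimensional Laplace
transform $t\mapsto\exp h(m_1+t(m_0-m_1))$ is finite on $[0,1)$ and infinite for $t>1$. But
$\exp k^\vee$ continues it analytically across $t=1$, against Landau's theorem. Hence
$m_0\in\Theta(\nu)$, and so $m_0\in O$.

Since $M$ is connected, $O=M$, and \eqref{DUAL} holds on all of $\Theta(\mu)$. Finally $k'\circ h'$ is
the identity on the open set $k'(U)$, so the same argument applies with $\mu$ and $\nu$ exchanged.
\end{proof}

\section{Duality and steepness}\label{sec:3}

\subsection{The main theorem}

\begin{theorem}\label{th:steep}
Let $n\geq1$ and let $\mu\in\M(\R^n)$ have a dual $\mu^*$. Then $\mu$ and $\mu^*$ are steep, $\mu$ is a
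dual of $\mu^*$, and
\begin{equation}\label{DOMAINS}
S(\mu^*)=M_{F(\mu)}=\inte C_\mu,\qquad S(\mu)=M_{F(\mu^*)}=\inte C_{\mu^*}.
\end{equation}
On these two sets we have respectively $\ell''_{\mu^*}=(V_{F(\mu)})^{-1}$ and
$\ell''_{\mu}=(V_{F(\mu^*)})^{-1}$. Moreover, there is a constant $c$ such that
\begin{equation}\label{GLOBAL}
\ell_{\mu^*}(m)=c+\sup_{s\in\R^n}\big(-\<s,m\>-\ell_\mu(s)\big)\qquad\text{for all }m\in\R^n,
\end{equation}
infinite values included.
\end{theorem}

By Proposition \ref{prop:local}, it is enough to assume the duality relation on some nonempty open set.

Here is the idea of the proof. In a standard dual pair, the third moments of $X$ and $Y$ are opposite. At
a non steep boundary point, however, the heavy tails of $X$ and $Y$ would lie on the same side. The next
lemma extends this conflict from the third moments to the moments of all orders.

\subsection{A majorant lemma}

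Below $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix, and
$x\otimes x=xx^T$.

\begin{lemma}\label{lem:maj}
Let $(X,Y)$ be a standard dual pair. Let $\omega$ be a unit vector, let $0<\delta\leq1$, and put
$\Gamma=\{x\in\R^n\,;\,\<\omega,x\>\geq\delta|x|\}$. Suppose that
\begin{equation}\label{OUTSIDE}
\E(e^{\delta|X|};X\notin\Gamma)\leq K,\qquad \E(e^{\delta|Y|};Y\notin\Gamma)\leq K
\end{equation}
for some $K<\infty$. Then $\E\, e^{r_0\<\omega,X\>}<\infty$, where
$$r_0=\frac{\delta}{16C},\qquad C=10+288K\delta^{-3}.$$
\end{lemma}

The point is that $r_0$ does not depend on the tails of $X$ and $Y$ inside $\Gamma$. The proof is in the
spirit of Cauchy's method of majorants and of Pringsheim's theorem on series with positive coefficients.

\begin{proof}[\textbf{\upshape Proof:}]
We use formal power series in one variable $z$, with scalar, vector or matrix coefficients. The
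coefficient of $z^j$ in a series $\Phi$ is written $\Phi_j$. A vector series with no constant term can be
substituted in the Taylor series at $0$ of $k$, $h$ and their derivatives, and identities between these
functions survive the substitution. Expectations of series are taken coefficient by coefficient; the
coefficients which occur are polynomials in $X$ or $Y$, hence integrable.

\emph{Step 1: the change of parameter.} Define a scalar series $u$, a vector series $\alpha$ and a matrix
series $E$ by
\begin{equation}\label{REC}
\alpha=\sum_{j\geq0}\frac{u_jz^{j+1}}{j+1}\,\omega,\qquad E=k''(\alpha)-I,\qquad
u_0=1,\qquad u_j=\frac1\delta\sum_{i=1}^j|E_i|\,u_{j-i}\quad(j\geq1).
\end{equation}
This recursion is well posed, since $E_0=0$ and $E_j$ depends only on $u_0,\ldots,u_{j-1}$. All the $u_j$
are nonnegative. Put
$$\beta=k'(\alpha),\qquad \tilde E=h''(\beta)-I.$$
These two series have no constant term. By \eqref{DUAL} and \eqref{HESS} we have $h'(\beta)=\alpha$ and
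\begin{equation}\label{QUAD}
E+\tilde E=-\tilde EE.
\end{equation}
The derivative of $\beta$ in $z$ is $\dot\beta=k''(\alpha)\dot\alpha=u\,(\omega+E\omega)$. Its coefficient
of order $j$ is $u_j\omega+v_j$, where $v_j=\sum_{i=1}^ju_{j-i}E_i\omega$. By \eqref{REC},
$|v_j|\leq\delta u_j$. Hence for $x\in\Gamma$,
$$\<u_j\omega+v_j,x\>\geq\delta u_j|x|-\delta u_j|x|=0.$$
We have shown that \emph{for $x\in\Gamma$, both $\<\alpha,x\>$ and $\<\beta,x\>$ have nonnegative
coefficients}. Consequently all coefficients of the two series
$$H=\E\big(X\otimes X\,(e^{\<\alpha,X\>}-1);X\in\Gamma\big),\qquad
\tilde H=\E\big(Y\otimes Y\,(e^{\<\beta,Y\>}-1);Y\in\Gamma\big)$$
are positive semidefinite matrices.

\emph{Step 2: comparison of $E$ with $H$.} Fix an integer $N\geq1$, and for $r\geq0$ put
$$\|\Phi\|=\|\Phi\|_{r}=\sum_{j=0}^N|\Phi_j|\,r^j,\qquad \rho(r)=\|E\|_r+\|\tilde E\|_r.$$
This seminorm is always finite, and it is submultiplicative for all the products used here. If
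$\Phi_0=0$ then $\|\Phi\|\leq r\|\dot\Phi\|$, and, for scalar $\Phi$, $\|e^\Phi-1\|\leq e^{\|\Phi\|}-1$.

Assume for the moment that
\begin{equation}\label{BOOT}
0\leq r\leq r_0\quad\text{and}\quad\rho(r)\leq\delta/2.
\end{equation}
Note that $r_0\leq\delta/6\leq1/6$. From \eqref{REC} we get
$\|u\|\leq1+\delta^{-1}\|E\|\,\|u\|\leq1+\|u\|/2$. Therefore
$$\|\dot\alpha\|=\|u\|\leq2,\qquad\|\dot\beta\|\leq3,\qquad\|\alpha\|\leq2r,\qquad\|\beta\|\leq3r.$$
The series $k(\alpha)$ and $h(\beta)$ have no constant term, and their derivatives are
$\<\beta,\dot\alpha\>$ and $\<\alpha,\dot\beta\>$. So both have seminorm at most $6r^2\leq r$.

Let $G$ and $\tilde G$ be defined like $H$ and $\tilde H$, but without the restriction to $\Gamma$. Since
$(e^k)''=e^k(k''+k'\otimes k')$, and likewise for $h$,
$$G-E=(e^{k(\alpha)}-1)(I+E)+e^{k(\alpha)}\beta\otimes\beta,\qquad
\tilde G-\tilde E=(e^{h(\beta)}-1)(I+\tilde E)+e^{h(\beta)}\alpha\otimes\alpha.$$
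Each of these has seminorm at most $2r\cdot\frac32+\frac43\cdot9r^2\leq5r$. Next, by \eqref{OUTSIDE} and
the inequality $t^3\leq48\delta^{-3}e^{\delta t/2}$ for $t\geq0$,
$$\|G-H\|\leq\E\big(|X|^2(e^{3r|X|}-1);X\notin\Gamma\big)
\leq3r\,\E\big(|X|^3e^{\delta|X|/2};X\notin\Gamma\big)\leq144K\delta^{-3}r.$$
The same bound holds for $\|\tilde G-\tilde H\|$. Thus, under \eqref{BOOT},
\begin{equation}\label{CLOSE}
\|E-H\|+\|\tilde E-\tilde H\|\leq Cr.
\end{equation}

\emph{Step 3: closing the estimate.} Positive semidefinite matrices $A,B$ satisfy $|A|+|B|\leq2|A+B|$.
By Step 1, \eqref{CLOSE} and \eqref{QUAD}, still under \eqref{BOOT},
$$\rho(r)\leq\|H\|+\|\tilde H\|+Cr\leq2\|H+\tilde H\|+Cr\leq2\|\tilde EE\|+3Cr
\leq\tfrac12\rho(r)^2+3Cr.$$
As $\rho(r)\leq1/2$, this gives $\rho(r)\leq4Cr\leq\delta/4$. So on $[0,r_0]$ the function $\rho$ takes
no value in $(\delta/4,\delta/2]$. It is a polynomial and $\rho(0)=0$. Hence $\rho(r_0)\leq\delta/4$.
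Now \eqref{CLOSE} applies at $r_0$ and gives $\|H\|_{r_0}\leq\delta/4+Cr_0\leq1$. Since $N$ is arbitrary,
$$\sum_{j\geq1}|H_j|\,r_0^j\leq1.$$
For $x\in\Gamma$ the series $\<\alpha,x\>-z\<\omega,x\>$ has nonnegative coefficients, so the
coefficient of $z^j$ in $e^{\<\alpha,x\>}$ is at least $\<\omega,x\>^j/j!$. Taking traces we obtain
$$\E\big(|X|^2(e^{r_0\<\omega,X\>}-1);X\in\Gamma\big)\leq n.$$
Together with \eqref{OUTSIDE} and $r_0\leq\delta$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:steep}}

Suppose that $\mu$ is not steep. By (S3) there is $\theta_0\in D(\mu)\setminus\Theta(\mu)$ such that the
probability $e^{\<\theta_0,x\>-k(\theta_0)}\mu(dx)$ has a finite mean $m_0$. After a change of frame we
may assume that $\theta_0=m_0=0$. So $\mu$ is a centered probability and $0\notin\Theta(\mu)$.

\emph{Step 1: $\mu$ has a finite covariance.} Let $v\in\Theta(\mu)$. For $0<t\leq1$ we have
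$tv\in\Theta(\mu)$ and $e^{t\<v,x\>}\leq1+e^{\<v,x\>}$. By dominated convergence and \eqref{HESS}, as
$t\downarrow0$,
\begin{equation}\label{LIMITS}
k(tv)\to0,\qquad k'(tv)\to0,\qquad h(k'(tv))\to0.
\end{equation}
Choose a ball $B$ such that no affine hyperplane carries the restriction of $\nu$ to $B$. This
restriction is a finite measure. For $m=k'(tv)$ and small $t$, \eqref{LIMITS} shows that
$e^{\<m,y\>-h(m)}\geq1/2$ on $B$. Hence for all $w\in\R^n$,
$$\<h''(m)w,w\>\geq\frac12\min_{b\in\R}\int_B(\<w,y\>-b)^2\nu(dy)\geq c_1|w|^2,$$
with $c_1>0$ independent of $t$. By \eqref{HESS}, $k''(tv)$ stays bounded. By Fatou's lemma, $\mu$ has
finite second moments. Its covariance is positive definite, and after a further linear change of frame
it is $I$. Dominated convergence now gives, for every $v\in\Theta(\mu)$,
\begin{equation}\label{TANGENT}
k''(tv)\to I,\qquad k'(tv)=tv+o(t)\qquad(t\downarrow0).
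\end{equation}

\emph{Step 2: $\Theta(\mu)$ meets $\Theta(\nu)$.} The set $T=\bigcup_{t>0}t\,\Theta(\nu)$ is open and
convex, and it contains $k'(tv)/t$. By \eqref{TANGENT}, $\Theta(\mu)\subset\overline T$. As $\Theta(\mu)$
is open, $\Theta(\mu)\subset\inte\overline T=T$. So if $v\in\Theta(\mu)$, a positive multiple of $v$ lies in
$\Theta(\nu)$. By \eqref{LIMITS}, $0$ is in the closure of $\Theta(\nu)$. Hence all small positive
multiples of $v$ lie in both sets. We fix
$$v=-b\,\omega\in\Theta(\mu)\cap\Theta(\nu),\qquad b>0,\qquad|\omega|=1.$$

\emph{Step 3: application of the lemma.} Let $e_1,\ldots,e_n$ be the canonical basis. Choose
$\varepsilon\in(0,1]$ such that the set $\Xi$ of the $2n$ points $v\pm\varepsilon e_i$ is contained in
$\Theta(\mu)\cap\Theta(\nu)$. Put $\delta=\varepsilon/((1+b)\sqrt n)$ and define $\Gamma$ as in Lemma
\ref{lem:maj}. For $x\notin\Gamma$,
\begin{equation}\label{XI}
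\max_{\xi\in\Xi}\<\xi,x\>\geq-b\delta|x|+\frac{\varepsilon|x|}{\sqrt n}=\delta|x|.
\end{equation}
Let $(X_t,Y_t)$ be the pair obtained by standardization at $tv$. Let $k_t,h_t$ be its cumulant
functions, and $A_t=k''(tv)^{1/2}$. By \eqref{FRAME}, \eqref{LIMITS} and \eqref{TANGENT}, we have
$k_t(\xi)\to k(\xi)$ and $h_t(\xi)\to h(\xi)$ for $\xi\in\Xi$. Therefore, by \eqref{XI}, the pair
$(X_t,Y_t)$ satisfies \eqref{OUTSIDE} for all small $t$, with the same constant
$$K=1+\sum_{\xi\in\Xi}\big(e^{k(\xi)}+e^{h(\xi)}\big).$$
Lemma \ref{lem:maj} gives an $r_0>0$, independent of $t$, such that $k_t(r_0\omega)<\infty$. This means
that $tv+r_0A_t^{-1}\omega\in D(\mu)$. Letting $t\downarrow0$ we find that $r_0\omega$ is in the closure
of $D(\mu)$. But $-b\omega$ is interior to $D(\mu)$, and $0$ lies strictly between these two points. Hence
$0\in\Theta(\mu)$, a contradiction. So $\mu$ is steep.

\emph{Step 4: the other assertions.} By Proposition \ref{prop:local}, $\mu$ is a dual of $\mu^*$, with
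$S(\mu^*)=M_{F(\mu)}$ and $S(\mu)=M_{F(\mu^*)}$. In particular $\mu^*$ is steep too, and (S1) gives
\eqref{DOMAINS}. The two formulas for the Hessians are \eqref{HESS}. Finally, $h$ and $k^\vee$ are lower
semicontinuous convex functions whose domains have the same interior $\inte C_\mu$, and they agree on
it. So they agree everywhere, which is \eqref{GLOBAL}. \qed

\subsection{Exponential moments of a law with a dual}

\begin{example}
By Theorem \ref{th:steep} and (S3), if a probability in $\M(\R^n)$ has a finite mean and a dual, then its
Laplace transform is finite near $0$. So the lognormal laws, the Weibull laws with shape parameter less
than $1$ and the Pareto laws with finite mean have no dual. Neither has any of their convolution powers.
\end{example}

Since \eqref{DOMAINS} identifies the domain exactly, this can be made quantitative.

\begin{proposition}\label{prop:skew}
Let $X$ be centered with covariance $I$, and suppose that its law is in $\M(\R^n)$ and has a dual. Then
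$\gamma=\max_{|w|=1}\E\<w,X\>^3$ is finite, and
$$\E\,e^{\<\theta,X\>}<\infty\qquad\text{whenever}\qquad|\theta|<R=\tfrac12\big(\sqrt{\gamma^2+4}-\gamma\big).$$
This radius is the best possible for every $n\geq1$ and every $\gamma\geq0$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
Let $\mu$ be the law of $X$. We have just seen that $0\in\Theta(\mu)$, so $X$ belongs to a standard dual
pair $(X,Y)$. Differentiating $h''(k'(\theta))k''(\theta)=I$ at $0$ shows that $X$ and $Y$ have opposite
third moments. Let $|w|=1$ and $Z=\<w,Y\>$. If $Z\leq b$ almost surely, then $b>0$ and
$$0\leq\E\big((b-Z)(Z+1/b)^2\big)=b-1/b-\E Z^3\leq b-1/b+\gamma.$$
Hence $b\geq R$. So $C_\nu$ contains the ball of radius $R$ centered at $0$, and
$\Theta(\mu)=\inte C_\nu$ by \eqref{DOMAINS}.

For sharpness, let the coordinates of $Y$ be independent and centered, with the two values $R$ and
$-1/R$. They have variance $1$ and third moment $-\gamma$. Two point laws have duals
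\cite[Section 5.1]{LETAC}, so $Y$ belongs to a standard dual pair $(X,Y)$. Here
$\E\<w,X\>^3=\gamma\sum_iw_i^3$ has maximum $\gamma$ on the unit sphere, and $\Theta(\mu)=(-1/R,R)^n$.
\end{proof}

\section{Infinitely divisible dual pairs}\label{sec:4}

\subsection{The splitting theorem}

For $\lambda>0$, the convolution power $\mu_\lambda$ is the measure with cumulant function
$\lambda k_\mu$, when there is one. We call $\mu\in\M(\R^n)$ infinitely divisible if $\mu_\lambda$ exists
for all $\lambda>0$, or equivalently if the members of $F(\mu)$ are infinitely divisible.

Put $\phi(t)=e^t-1-t\geq0$. If $X$ is centered and infinitely divisible, and its cumulant function $k$ is
finite near $0$, then
\begin{equation}\label{LK}
k(\theta)=\tfrac12\<Q\theta,\theta\>+\int\phi(\<\theta,x\>)\,\Pi(dx)\qquad\text{for all }\theta\in\R^n,
\end{equation}
the two sides being infinite together \cite[Theorem 25.17]{SATO}. Here $Q$ is the covariance of the
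Gaussian part and $\Pi$ is the L\'evy measure, whose support is taken in $\R^n\setminus\{0\}$.

\begin{lemma}\label{lem:split}
Let $(X,Y)$ be a standard dual pair in which $X$ and $Y$ are both infinitely divisible. Then $X$ has
independent coordinates in some orthonormal basis.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Let $(Q,\Pi)$ and $(\tilde Q,\tilde\Pi)$ correspond to $X$ and $Y$ in \eqref{LK}. By Theorem
\ref{th:steep}, $h=k^\vee$ and $k=h^\vee$ on the whole of $\R^n$. We first show that
\begin{equation}\label{OBTUSE}
\tilde Qx=0,\qquad Qy=0,\qquad\<x,y\>\leq0\qquad(x\in\supp\Pi,\ y\in\supp\tilde\Pi).
\end{equation}
Let $B$ be a small ball centered at $x\in\supp\Pi$, so that $c=\Pi(B)\in(0,\infty)$. Let $\bar x$ be the
barycenter of $\Pi$ on $B$. By \eqref{LK} and Jensen's inequality,
$k(\theta)\geq c\,\phi(\<\theta,\bar x\>)$. Hence, as $t\to+\infty$,
$$h(t\bar x)=k^\vee(t\bar x)\leq\sup_{\tau\in\R}\big(t\tau-c\,\phi(\tau)\big)=(c+t)\log(1+t/c)-t=o(t^2).$$
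On the other hand $\phi(\tau)\geq\tau^2/2$ for $\tau\geq0$, so
$$h(t\bar x)\geq\frac{t^2}2\Big(\<\tilde Q\bar x,\bar x\>+\int_{\<\bar x,y\>>0}\<\bar x,y\>^2\,\tilde\Pi(dy)\Big).$$
Thus $\tilde Q\bar x=0$, and $\<\bar x,y\>\leq0$ on $\supp\tilde\Pi$. Shrinking $B$ gives the first and
third relations in \eqref{OBTUSE}. The second follows by symmetry.

Since both covariances equal $I$,
$$\int x\otimes x\,\Pi(dx)=I-Q,\qquad\int y\otimes y\,\tilde\Pi(dy)=I-\tilde Q.$$
So \eqref{OBTUSE} gives $\tilde Q=\tilde QQ$ and $Q=Q\tilde Q$. Transposing, $Q=\tilde Q=Q^2$. Hence both
integrals equal the orthogonal projection onto $L=\ker Q$, and both L\'evy measures are carried by $L$.
If $L=\{0\}$ then $X$ is Gaussian and we are done.

Otherwise we argue as in the classical proof that a nonnegative matrix with a nonnegative inverse is
monomial. For $x,x'\in\supp\Pi$, \eqref{OBTUSE} gives
$$\<x,x'\>=\int\<x,y\>\<x',y\>\,\tilde\Pi(dy)\geq0.$$
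Let $\mathcal K$ be the closed convex cone generated by $\supp\Pi$. It spans $L$. Any two of its elements
have a nonnegative scalar product, so it contains no line and is generated by its extreme rays. Let
$x_0\neq0$ lie on an extreme ray. For every Borel set $B$,
$$x_0=\int_B\<x_0,x\>\,x\,\Pi(dx)+\int_{B^c}\<x_0,x\>\,x\,\Pi(dx).$$
Both terms are in $\mathcal K$, hence both are multiples of $x_0$. As $B$ is arbitrary,
$\<x_0,x\>x\in\R x_0$ for $\Pi$-almost every $x$, and by continuity for every $x\in\supp\Pi$. So each
point of $\supp\Pi$ is either orthogonal to $x_0$ or a positive multiple of $x_0$. The second case does
occur, because $x_0\neq0$.

Thus every extreme ray meets $\supp\Pi$, and distinct extreme rays are orthogonal. Their unit vectors
form an orthonormal basis of $L$. No point of $\supp\Pi$ is orthogonal to all of them, so $\Pi$ is carried
by these rays. Complete the basis by an orthonormal basis of $L^\perp$. In this basis \eqref{LK} is a sum
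of functions of one coordinate each.
\end{proof}

\begin{theorem}\label{th:id}
Let $\mu\in\M(\R^n)$ be infinitely divisible. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ has an infinitely divisible dual.
\item[(ii)] There are arbitrarily small $\lambda>0$ such that $\mu_\lambda$ has a dual.
\item[(iii)] $\mu$ is the image under an invertible linear map of a product
$\sigma_1\otimes\cdots\otimes\sigma_n$, where each $\sigma_i\in\M(\R)$ is infinitely divisible and
$1/V_{F(\sigma_i)}$ is, on $M_{F(\sigma_i)}$, the Laplace transform of a positive measure.
\end{enumerate}
In particular, if $\mu$ is not a linear image of a product of measures on $\R$, there is $\lambda_0>0$
such that $\mu_\lambda$ has no dual for $0<\lambda<\lambda_0$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
The three conditions are invariant under a change of frame. So we may assume that $\mu$ is a centered
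probability with covariance $I$ and $0\in\Theta(\mu)$. Fix an open ball
$U\subset\Theta(\mu)\cap M_{F(\mu)}$ centered at $0$. For $f=k$ or $f=k^\vee$, let $J(f)$ be the set of
$\lambda>0$ such that $\lambda f$ agrees on $U$ with the cumulant function of a probability. This set is
stable under addition. It is closed in $(0,\infty)$, by the continuity theorem for Laplace transforms.
Therefore
\begin{equation}\label{SEMI}
\inf J(f)=0\quad\Longrightarrow\quad J(f)=(0,\infty).
\end{equation}
Since $(\lambda k)^\vee(m)=\lambda k^\vee(m/\lambda)$, Proposition \ref{prop:local} shows that
$\mu_\lambda$ has a dual if and only if $\lambda\in J(k^\vee)$. Condition (i) says that
$J(k^\vee)=(0,\infty)$. So (i) and (ii) are equivalent.

Assume (i). By Lemma \ref{lem:split}, $k(\theta)=\sum_ik_i(\theta_i)$ in some orthonormal basis, where
the $k_i$ are cumulant functions of infinitely divisible laws $\sigma_i$. Then
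$h(m)=\sum_ik_i^\vee(m_i)$, and $k_i^\vee$ is the cumulant function of the infinitely divisible
coordinate $Y_i$. By \eqref{LK}, its second derivative $1/V_{F(\sigma_i)}$ is the Laplace transform of a
positive measure. This is (iii).

For the converse it is enough to take $n=1$, where it is the criterion of \cite[Section 3.1]{LETAC}.
Indeed, if $1/V_{F(\mu)}(m)=\int e^{my}\tau(dy)$, then
$k^\vee(m)=\int\phi(my)y^{-2}\tau(dy)$ on $M_{F(\mu)}$, the integrand being $m^2/2$ at $y=0$. This has
the form \eqref{LK}.
\end{proof}

\begin{remark}
Infinite divisibility is needed on both sides. For $n\geq2$ the multinomial law does not split, although
its dual is infinitely divisible \cite[Section 7.2]{LETAC}. The negative multinomial law of order
$\lambda\geq(n-1)/2$ does not split either, although it is infinitely divisible and has a dual
\cite{YAHATA}.
\end{remark}

\subsection{Stable laws on $\R^n$}

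The duals in the Tweedie scale are found in \cite[Section 3.1]{LETAC}. A feature of that scale is that a
convolution power often amounts to a change of scale. In $\R^n$ this feature leaves room only for products.

\begin{proposition}\label{prop:stable}
Let $\mu\in\M(\R^n)$. Suppose that for some $\lambda\neq1$ the power $\mu_\lambda$ exists and
$F(\mu_\lambda)$ is an affine image of $F(\mu)$. Then $\mu$ has a dual if and only if it satisfies
condition (iii) of Theorem \ref{th:id}.

In particular, a stable law in $\M(\R^n)$ with index $\alpha<2$ has a dual if and only if $\alpha\leq1$
and it is a linear image of a product of $n$ totally skewed stable laws on $\R$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
The hypothesis says that $\lambda k$ is obtained from $k$ by a change of frame. By iteration and
inversion, the same is true of $\lambda^jk$ for every $j\in\Z$. So all the $\mu_{\lambda^j}$ exist, and
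$\mu$ is infinitely divisible by \eqref{SEMI}. If $\mu$ has a dual, so do all the $\mu_{\lambda^j}$, and
condition (ii) of Theorem \ref{th:id} holds. The first assertion follows.

A stable law satisfies the hypothesis with $\lambda=2$. If $1<\alpha<2$, it has a finite mean and an
infinite second moment, so it is not steep and has no dual. Let $\alpha\leq1$. If the law splits, its
factors are stable laws in $\M(\R)$, hence totally skewed. Conversely, up to an affine map, such a factor
has variance function $cm^p$ with $p>2$ if $\alpha<1$, and $ce^m$ if $\alpha=1$
\cite[Sections 2 and 4.1]{LETAC}. In both cases $1/V$ is the Laplace transform of a positive measure.
\end{proof}

\begin{example}[the multivariate inverse Gaussian family]
Let $T$ be positive with $\E e^{-sT}=e^{-\sqrt{2s}}$, and let $Z$ be an independent standard Gaussian
vector of $\R^{n-1}$. The law of $(T,\sqrt T Z)$ has
$$k(\theta)=-\sqrt{-2\theta_1-\theta_2^2-\cdots-\theta_n^2},\qquad
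V(m)=m_1\big(m\otimes m+\mathrm{diag}(0,1,\ldots,1)\big).$$
Here $\lambda k(\theta)=k(\lambda^2\theta_1,\lambda\theta_2,\ldots,\lambda\theta_n)$, so Proposition
\ref{prop:stable} applies. For $n\geq2$ the set $\Theta(\mu)$ is bounded by a paraboloid, so it is not a
linear image of a product of intervals. Hence no convolution power of this cubic family has a dual when
$n\geq2$, whereas all of them have one when $n=1$.
\end{example}

\section{Self dual measures}\label{sec:5}

\subsection{The infinitely divisible self dual measures}

A measure $\mu\in\M(\R^n)$ is self dual if it is a dual of itself, that is, if $-\ell'_\mu$ is an
involution of $S(\mu)$. We start on the line, where infinite divisibility is not needed.

\begin{proposition}\label{prop:line}
If $\mu\in\M(\R)$ is self dual, then either $\mu$ is a multiple of a Gaussian law with variance $1$, or
$S(\mu)=\inte C_\mu$ is a half line.
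\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
By \eqref{DOMAINS}, $S(\mu)=\inte C_\mu$. This interval is not bounded, since a bounded support gives
$S(\mu)=\R$. Suppose that it is $\R$. Then $e^{\ell_\mu}$ is entire, and $f=-\ell'_\mu$ is meromorphic
and nonconstant on $\C$. The points $s$ such that $s$ or $f(s)$ is a pole of $f$ form a closed countable
set. Its complement is connected, so $f(f(s))=s$ on this complement. Hence all values but countably many
are taken at most once by $f$. By Picard's theorem $f$ is rational, and its degree is $1$. It is real on
$\R$ and has no real pole, so it is affine. Being a decreasing involution, it is $f(s)=b-s$.
\end{proof}

Let $\mathcal I$ be the set of completely monotone functions $g:(0,\infty)\to(0,\infty)$ such that
$g(g(t))=t$.

\begin{theorem}\label{th:self}
An infinitely divisible $\mu\in\M(\R^n)$ is self dual if and only if, in some orthonormal basis,
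$$-\ell'_\mu(s)=\big(f_1(s_1),\ldots,f_n(s_n)\big),$$
where each $f_i$ has one of the two forms
$$f_i(t)=b_i-t\quad\text{on }\R,\qquad\qquad f_i(t)=b_i+g_i(t-b_i)\quad\text{on }(b_i,\infty),$$
with $b_i\in\R$ and $g_i\in\mathcal I$. Every such choice of $f_1,\ldots,f_n$ comes from an infinitely
divisible self dual measure.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
Let $\mu$ be infinitely divisible and self dual. The function $\ell_\mu(s)+|s|^2/2$ is lower
semicontinuous and tends to infinity with $|s|$, so it attains its minimum at some $s_0$. Then $-s_0$ is
a subgradient of $\ell_\mu$ at $s_0$. By Theorem \ref{th:steep} and (S2), $s_0\in S(\mu)$. So $s_0$ is a
fixed point of the involution $-\ell'_\mu$. This gives $\ell''_\mu(s_0)^2=I$, hence $\ell''_\mu(s_0)=I$.

Standardization at $\theta_0=-s_0$ therefore has $A=I$. By Lemma \ref{lem:split}, $\mu$ itself is a
product in some orthonormal basis. Each factor is infinitely divisible and self dual. If a factor is not
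Gaussian, then by Proposition \ref{prop:line}, after reversing its basis vector if necessary, $f_i$ is an
involution of some $(b_i,\infty)$ and the factor is carried by $[b_i,\infty)$. The involution
$g_i(t)=f_i(b_i+t)-b_i$ of $(0,\infty)$ is then equal to $-\ell'_\sigma$ for an infinitely divisible
measure $\sigma$ on $[0,\infty)$. So it is completely monotone \cite[Section XIII.7]{FELLER}.

Conversely, every map of the stated form is an involution. It remains to realize a given
$g\in\mathcal I$. By Bernstein's theorem, $g(t)=\int e^{-tx}\tau(dx)$ with $\tau$ positive on
$[0,\infty)$. As $g$ is a decreasing bijection of $(0,\infty)$, we have $\tau(\{0\})=0$ and
$g(0+)=\infty$. Let $P$ be the infinitely divisible law on $[0,\infty)$ with no drift and with L\'evy
measure $e^{-x}x^{-1}\tau(dx)$; it exists because $g(1)<\infty$. The measure $\sigma(dx)=e^xP(dx)$ has
$$\ell_\sigma(t)=\int(e^{-tx}-e^{-x})\,x^{-1}\tau(dx),\qquad-\ell'_\sigma=g,\qquad S(\sigma)=(0,\infty).$$
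A translation and a tilt introduce $b_i$, and $N(b_i,1)$ gives the first form. We conclude by taking
products.
\end{proof}

\subsection{A large supply of examples}

The gamma, dilogarithm and $\sinh m$ examples of \cite{LETAC} correspond to $g(t)=\lambda/t$,
$g(t)=-\log(1-e^{-t})$ and $g(t)=\log\coth(t/2)$. There are many others.

\begin{proposition}\label{prop:many}
Let $p(t)=t(1+c_1t)\cdots(1+c_dt)$ with $c_1,\ldots,c_d>0$, and let $q$ be the inverse of $p$ on
$(0,\infty)$. Then $g_p=p(1/q)$ belongs to $\mathcal I$. Distinct polynomials $p$ give distinct functions
$g_p$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof:}]
Since $g_p(p(t))=p(1/t)$, the function $g_p$ is an involution. The zeros of $p$ are real, so its critical
points and critical values are real. Hence $q$ continues analytically to the upper half plane. The
continuation takes no real value, because $p$ is real on $\R$. Since $q'>0$ on $(0,\infty)$, its
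imaginary part is positive. A positive function on $(0,\infty)$ with such a continuation is a complete
Bernstein function, and its reciprocal is completely monotone \cite[Theorems 6.2 and 7.3]{SSV}. As $p$ has
nonnegative coefficients, $g_p$ is completely monotone.

The graph of $g_p$ determines the algebraic curve parametrized on the Riemann sphere by
$t\mapsto(p(t),p(1/t))$. The point $(0,\infty)$ has the single preimage $t=0$, and $p'(0)=1$. So the
parametrization has degree one. If $g_p=g_{\tilde p}$, the two parametrizations therefore differ by a
M\"obius map. This map fixes $0$ and $\infty$ and has derivative $1$ at $0$. So it is the identity, and
$p=\tilde p$.
\end{proof}

\section{Remarks}\label{sec:6}

Steepness is necessary for the existence of a dual but not sufficient, as the hyperbolic family shows
\cite{LETAC,YAHATA}. Theorem \ref{th:id} gives no value for $\lambda_0$. It would be interesting to bound
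it in terms of the L\'evy measure, in a way which recovers the threshold $(n-1)/2$ of \cite{YAHATA}.

Letac's question on self duality is answered here only for infinitely divisible measures, and the answer
is in terms of the set $\mathcal I$, which we have not parametrized. Proposition \ref{prop:many} shows
that this set contains families of every finite dimension. Without infinite divisibility, the Wishart
measures are self dual and do not split \cite[Section 7.1]{LETAC}, so a general description must look
different from Theorem \ref{th:self}. Even the following is unknown to us for $n\geq2$: if $\mu$ has a
dual and $S(\mu)=C_\mu=\R^n$, must $F(\mu)$ be Gaussian?

\end{document}
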